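# Maximal Information Gain from *Non-Separable* Measurements of Mixed Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information a measurement of $N$ copies of an $m$-level system can yield about its density matrix, when the prior is unitarily invariant. For *all* $m$ and $N$ and *all* such priors, the mutual information is maximized by the coherent measurements. These include Keyl's measurement and, for $m=2$, the measurements of Vidal *et al* analyzed by Slater. The proof rests on a Wehrl-type inequality that holds for every spectrum and every irreducible representation of $U(m)$. Maximized also over invariant priors, the gain is $\frac{m^2-1}{2}\log\frac{N}{2\pi e}+\log V_m+o(1)$ for fixed $m$, where $V_m$ is an explicit integral and $V_2=8\pi-2\pi^2$. The same constant limits the Fisher-information volumes that Slater tabulated for $N\le7$. No measurement exceeds $V_mN^{(m^2-1)/2}$, and coherent measurements attain this asymptotically.

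**Contents.** I. Introduction. II. Coherent Measurements and the Information Gain. III. Optimality for $N$ Copies of $m$-Level Systems. IV. Universal Coding. V. Concluding Remarks.

## I. Introduction

Slater [1] computed, for $N=2,\dots,7$, the Fisher information matrices of the two-level measurements that Vidal *et al* [2] had shown to be optimal for *fidelity*. He found that they exceed the Gill–Massar bound [3] for separable measurements. He also integrated their volume elements, with a view to the coding theorem of Clarke and Barron [4], and asked how these measurements relate to universal quantum coding [5]. Along the way he recorded Gill's caution that other measurements might do better by an information criterion.

We ask how much better one can do by the two criteria that arise in universal coding: the information gain (mutual information) and the Fisher-information volume. Call a prior *isotropic* if it is invariant under $\rho\mapsto U\rho U^\dagger$.

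- For isotropic priors the information gain cannot be improved at all, for any $N$. The same holds for the $m$-level analogues of these measurements (Theorem 1).
- For fixed $m$ we find the maximal gain up to $o(1)$, together with an asymptotically optimal isotropic prior (Theorem 3).
- For fixed $m$ the volume can be improved at most by a factor tending to 1 (Theorem 4).

Tarrach and Vidal [6] put forward, for $m=2$, the view that fidelity and information gain select the same measurements. The case $N=1$ is elementary and leads to the subentropy [7]. For general $N$, even the prior concentrated on *pure* two-level states requires Lieb's conjecture on the Wehrl entropy [8]. Lieb and Solovej proved that conjecture, and later its analogue for symmetric representations, which covers pure $m$-level states [9]. Mixed states bring in every irreducible representation, and replace the coherent projector of the Wehrl problem by an operator of full rank. For bosonic Gaussian systems an inequality of this kind is due to Giovannetti, Holevo and Mari [10].

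The $m$-level measurement is Keyl's [11]. Pelecanos, Spilecki and Wright [12] report Harrow's suggestion that it is the optimal entangled measurement, and remark that it is unclear how to formulate this. Theorem 1 gives one exact formulation. Coherent measurements are also known to maximize the Gill–Massar trace for $N=2$ [13].

Our main tool, Theorem 2, is proved by summing second variations over the directions of a symmetry group. This device is familiar from Frank and Lieb [14]. Our choice of directions was suggested by continuous isotropic measurement [15], and Lemma 2 is in the spirit of generalized entanglement monotones [16]. A degenerate limit of Theorem 2 is the Wehrl entropy inequality for $U(m)$. We recall, but have not been able to consult, a 2026 preprint of H. Zhang treating that problem for compact groups by a second variation. We claim no priority for that limit or for the device. What the mixed-state problem needs is the inequality at *every* spectrum, and Lemma 2 is what provides it.

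Sec. II fixes notation, sec. III proves exact optimality, and sec. IV treats large $N$.

## II. Coherent Measurements and the Information Gain

Throughout, $m\ge2$, $d=m^2-1$ and $n=m(m-1)/2$. Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $dU$ is normalized Haar measure on $U(m)$. The eigenvalues of $\rho$ are $p_1\ge\dots\ge p_m$, and $p^\nu=\prod_ip_i^{\nu_i}$.

Any measurement (operator-valued probability measure) on $(\mathbb C^m)^{\otimes N}$ can be written $M(d\xi)=M_\xi\,\tau(d\xi)$, with $\tau=\operatorname{Tr}M$. Its outcome density is $P(\xi|\rho)=\operatorname{Tr}M_\xi\rho^{\otimes N}$. For a prior $w$, the mutual information between $\rho$ and $\xi$ is

$$G(w,M)=\int \operatorname{Ent}_w\big(P(\xi|\cdot)\big)\,\tau(d\xi),\qquad \operatorname{Ent}_w(F)=\int F\log F\,dw-\Big(\int F\,dw\Big)\log\int F\,dw .$$

We write $G_N(w)=\sup_MG(w,M)$.

By Schur–Weyl duality,

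$$(\mathbb C^m)^{\otimes N}=\bigoplus_\lambda\mathcal H_\lambda\otimes\mathbb C^{f_\lambda},\qquad \rho^{\otimes N}=\bigoplus_\lambda\pi_\lambda(\rho)\otimes 1 .$$

Here $\lambda$ runs over partitions of $N$ with at most $m$ parts, and $\pi_\lambda$ is the irreducible polynomial representation of $GL(m,\mathbb C)$, with $\pi_\lambda(g^\dagger)=\pi_\lambda(g)^\dagger$. With $l_i=\lambda_i+m-i$,

$$d_\lambda=\dim\mathcal H_\lambda=\prod_{i<j}\frac{l_i-l_j}{j-i},\qquad f_\lambda=\frac{N!\prod_{i<j}(l_i-l_j)}{\prod_i l_i!}. \tag{1}$$

The unit highest weight vector $v_\lambda$ satisfies

$$\langle v_\lambda|\pi_\lambda(\rho)|v_\lambda\rangle=\Delta_\lambda(\rho):=\prod_{k=1}^m(\det\rho_{[k]})^{\lambda_k-\lambda_{k+1}},$$

where $\rho_{[k]}$ is the leading $k\times k$ submatrix and $\lambda_{m+1}=0$.

The vectors $\pi_\lambda(U)v_\lambda$ are called *coherent*. A measurement is *coherent* (cf. [13]) if each $M_\xi$ is supported on one summand and has there the form $|v\rangle\langle v|\otimes B$, with $v$ coherent and $B\ge0$. For $m=2$, coherent vectors have maximal spin along some axis, so the finite measurements of [2] are coherent. So is Keyl's measurement, whose outcome $(\lambda,U)$ has density

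$$P(\lambda,U|\rho)=f_\lambda d_\lambda\,\Delta_\lambda(U^\dagger\rho U). \tag{2}$$

## III. Optimality for $N$ Copies of $m$-Level Systems

### A. Statement of the results

**Theorem 1.** *For every $m$, $N$ and isotropic prior $w$, every coherent measurement attains $G_N(w)$. With $z_\lambda(q)=\int\Delta_\lambda(\rho)^q\,dw$,*

$$G_N(w)=\sum_\lambda f_\lambda d_\lambda\,\big[z_\lambda'(1)-z_\lambda(1)\log z_\lambda(1)\big]. \tag{3}$$

*For such priors, coherent measurements also maximize Sibson's information $\frac{\alpha}{\alpha-1}\log\int\|P(\xi|\cdot)\|_{L^\alpha(w)}\,\tau(d\xi)$ of every order $\alpha\in(0,1)\cup(1,\infty)$.*

This follows from an inequality within a single representation.

**Theorem 2.** *Let $\rho$ be positive definite. Let $\varphi\in C^2(0,\infty)$ be such that $\psi(x)=x^2\varphi''(x)$ is positive and nondecreasing. Then every unit vector $v\in\mathcal H_\lambda$ satisfies*

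$$\int\varphi\big(\langle v|\pi_\lambda(U^\dagger\rho U)|v\rangle\big)\,dU\le\int\varphi\big(\Delta_\lambda(U^\dagger\rho U)\big)\,dU. \tag{4}$$

*If $\rho$ is not a multiple of the identity, equality holds exactly for coherent $v$.*

The hypothesis covers $x\log x$, $x^\alpha$ for $\alpha>1$, and $-x^\alpha$ for $0<\alpha<1$. For these functions (4) extends by continuity to singular $\rho$. The Wehrl inequality is the limit in which all ratios $p_{i+1}/p_i$ tend to 0.

### B. Deduction of Theorem 1

Take the $\lambda$-block of $M_\xi$, trace out $\mathbb C^{f_\lambda}$, and diagonalize. This gives

$$P(\xi|\rho)=\sum_{\lambda,k}c_{\lambda k}(\xi)\,\langle v_{\lambda k}(\xi)|\pi_\lambda(\rho)|v_{\lambda k}(\xi)\rangle ,$$

with unit vectors $v_{\lambda k}$, coefficients $c_{\lambda k}\ge0$, and $\int\sum_kc_{\lambda k}\,d\tau=f_\lambda d_\lambda$.

By isotropy and Schur's lemma, $\int\langle v|\pi_\lambda(\rho)|v\rangle\,dw$ is the same for all unit $v$. Integrating (4) for $\varphi=x\log x$ against $w$ therefore gives

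$$\operatorname{Ent}_w\big(\langle v|\pi_\lambda(\cdot)|v\rangle\big)\le\operatorname{Ent}_w(\Delta_\lambda).$$

The functional $\operatorname{Ent}_w$ is homogeneous of degree one, and it is subadditive by the log-sum inequality. Hence

$$G(w,M)\le\sum_\lambda f_\lambda d_\lambda\operatorname{Ent}_w(\Delta_\lambda),$$

which is the right side of (3). For a coherent measurement each $P(\xi|\cdot)$ consists of one term with a coherent vector, so equality holds.

For Sibson's information with $\alpha>1$, repeat the argument with $\varphi=x^\alpha$ and Minkowski's inequality. For $\alpha<1$, use $\varphi=-x^\alpha$ and the reverse Minkowski inequality, and note that $\alpha/(\alpha-1)<0$. ∎

### C. Proof of Theorem 2

If $\rho$ is scalar, the two sides of (4) agree, so assume it is not. Write $\pi=\pi_\lambda$, and write $\hat X$ for the action of a matrix $X$ in the derived representation.

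For a unit vector $v$ and invertible $g$, define a positive number $F(g)$ and a Hermitian matrix $\mu(g)$ by

$$F(g)=\|\pi(g)v\|^2,\qquad \operatorname{Tr}\mu(g)X=\frac{\langle\pi(g)v|\hat X|\pi(g)v\rangle}{F(g)} .$$

For unitary $u$ we have $F(ug)=F(g)$ and $\mu(ug)=u\mu(g)u^\dagger$.

Angle brackets $\langle\cdot\rangle$ around a function of $g$ denote its average over $g=\rho^{1/2}U$. The left side of (4) is then $\mathcal E(v)=\langle\varphi(F)\rangle$. Put

$$L_Xf(g)=\tfrac{d}{dt}f(e^{tX/2}g)\big|_{t=0},\qquad R_Xf(g)=\tfrac{d}{dt}f(ge^{tX/2})\big|_{t=0}.$$

Let $X_1,\dots,X_{m^2}$ be an orthonormal basis of the Hermitian matrices. Matrix norms are Hilbert–Schmidt norms. By Schur's lemma, $\sum_a\hat X_a^2$ is a scalar $c_\lambda$.

#### 1. Exchange of left and right derivatives

**Lemma 1.** $\displaystyle\sum_a\big\langle R_{X_a}^2\varphi(F)\big\rangle=\big\langle\psi(F)\,\|\mu(g)\|^2+c_\lambda F\varphi'(F)\big\rangle.$

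*Proof.* Let $f=\varphi(F)$ and fix $g$. The map $X\mapsto L_X^2f(g)$ is a real quadratic form on the complex matrices, and $R_X^2f(g)$ is its value at $gXg^{-1}$.

Take the trace of this form with respect to the bilinear form $\operatorname{Re}\operatorname{Tr}XY$. The latter is invariant under conjugation, and the matrices $X_a,iX_a$ form an orthogonal basis for it, with squares $+1$ and $-1$ respectively. Hence

$$\sum_a\big(R_{X_a}^2-R_{iX_a}^2\big)f=\sum_a\big(L_{X_a}^2-L_{iX_a}^2\big)f .$$

Here $L_{iX_a}f=0$ because $F(ug)=F(g)$, and $\langle R^2_{iX_a}f\rangle=0$ by invariance of $dU$. Finally, $L_{X_a}F=F\operatorname{Tr}\mu(g)X_a$ and $\sum_aL_{X_a}^2F=c_\lambda F$. The chain rule gives the claim. ∎

#### 2. A monotonicity property

Let $b=b(U)$ be the upper triangular matrix with positive diagonal such that $b^\dagger b=U^\dagger\rho U$. Then $g=\rho^{1/2}U$ equals $ub$ for a unitary $u$. Consequently

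$$F(g)=F(b),\qquad R_XF(g)=R_XF(b),\qquad\|\mu(g)\|=\|\mu(b)\|.$$

Let $\Pi_k$ be the projector onto the first $k$ coordinates.

**Lemma 2.** *For $1\le k<m$ and any continuous, nonnegative, nondecreasing function $\psi$,*

$$\big\langle\psi(F)\,\big[\operatorname{Tr}\mu(b)\Pi_k-R_{\Pi_k}\log F\big]\big\rangle\ge0. \tag{5}$$

*If equality holds for $\psi(x)=x$, then $\hat E_{ij}v=0$ for all matrix units $E_{ij}$ with $i\le k<j$.*

*Proof.* Write $\Pi=\Pi_k$. In blocks of sizes $k$ and $m-k$, put

$$b=\begin{pmatrix}A&B\\0&C\end{pmatrix},\qquad b_\zeta=\begin{pmatrix}A&\zeta B\\0&C\end{pmatrix}\quad(\zeta\in\mathbb C).$$

We have $\operatorname{Tr}\mu(b)\Pi=L_\Pi\log F(b)$ and $e^{t\Pi/2}b=b_{e^{t/2}}\,e^{t\Pi/2}$. So the square bracket in (5) equals $\frac12\partial_r\log F(b_r)|_{r=1}$.

Replacing $U$ by $Ue^{-i\theta\Pi}$ preserves $dU$ and replaces $b$ by $e^{i\theta\Pi}be^{-i\theta\Pi}=b_{e^{i\theta}}$. Choose $\Xi$ with $\Xi'(y)=\psi(e^y)$. After averaging over $\theta$, the left side of (5) becomes

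$$\frac12\int dU\;\frac{\partial}{\partial r}\bigg|_{r=1}\int_0^{2\pi}\Xi\big(\log F(b_{re^{i\theta}})\big)\,\frac{d\theta}{2\pi}. \tag{6}$$

The map $\zeta\mapsto\pi(b_\zeta)v$ is holomorphic and nowhere zero, so $\log F(b_\zeta)$ is subharmonic. Since $\Xi$ is convex and nondecreasing, $\Xi(\log F(b_\zeta))$ is subharmonic too. Its circular means are nondecreasing in $r$, which proves (5).

Now let $\psi(x)=x$, and expand $\pi(b_\zeta)v=\sum_j\zeta^jy_j$. The circular mean in (6) is $\sum_jr^{2j}\|y_j\|^2$. Equality therefore forces $y_1=0$ for almost all $U$, and so for all $U$ by continuity. Since

$$b_\zeta=b_0e^{\zeta Z},\qquad Z=\begin{pmatrix}0&A^{-1}B\\0&0\end{pmatrix},$$

we have $y_1=\pi(b_0)\hat Zv$. Hence $\hat Zv=0$ for all $U$.

The two upper blocks of $U^\dagger\rho U$ are $A^\dagger A$ and $A^\dagger B$. As $\rho$ is not scalar, $A^{-1}B=(A^\dagger A)^{-1}A^\dagger B$ is nonzero for some $U$. Replacing $U$ by $U(U_1\oplus U_2)$ turns this matrix into $U_1^\dagger A^{-1}BU_2$. Such matrices span all complex $k\times(m-k)$ matrices, which proves the last claim. ∎

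#### 3. The second variation

Let $v$ maximize $\mathcal E$ on the unit sphere. Since $\mathcal E$ is invariant under $v\mapsto\pi(U)v$, it suffices to show that $v$ is coherent. By the same invariance we may assume

$$\mu_0:=\mu(1)=\operatorname{diag}(\mu_1,\dots,\mu_m),\qquad\mu_1\ge\dots\ge\mu_m .$$

For Hermitian $X$, let $v_t$ be the normalization of $e^{t\hat X/2}v$. Then

$$\mathcal E(v_t)=\big\langle\chi\big(y(t)-s(t)\big)\big\rangle,$$

where $\chi(y)=\varphi(e^y)$, $y(t)=\log F(ge^{tX/2})$ and $s(t)=\log\langle v|e^{t\hat X}|v\rangle$. At $t=0$,

$$\chi'=F\varphi'(F),\qquad\chi''=\psi(F)+\chi',\qquad \dot s=\operatorname{Tr}\mu_0X,\qquad\ddot s=\langle v|\hat X^2|v\rangle-\dot s^2 .$$

The first derivative of $\mathcal E(v_t)$ vanishes. For $X=\mu_0$ this says

$$\langle\chi'R_{\mu_0}\log F\rangle=\|\mu_0\|^2\langle\chi'\rangle. \tag{7}$$

The second derivative is nonpositive, and it equals

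$$\langle R_X^2\varphi(F)\rangle-2\dot s\,\langle\chi''R_X\log F\rangle+\dot s^2\langle\chi''\rangle-\ddot s\,\langle\chi'\rangle .$$

Sum this over $X=X_a$ and apply Lemma 1:

$$0\ge\big\langle\psi(F)\|\mu(b)\|^2+c_\lambda\chi'\big\rangle-2\langle\chi''R_{\mu_0}\log F\rangle+\|\mu_0\|^2\langle\chi''\rangle-\big(c_\lambda-\|\mu_0\|^2\big)\langle\chi'\rangle .$$

Substitute $\chi''=\psi(F)+\chi'$. By (7), all terms containing $\chi'$ cancel, leaving

$$0\ge\big\langle\psi(F)\,\big[\|\mu(b)\|^2-2R_{\mu_0}\log F+\|\mu_0\|^2\big]\big\rangle. \tag{8}$$

Now $\mu_0=\mu_m1+\sum_{k<m}(\mu_k-\mu_{k+1})\Pi_k$, and the coefficients of the $\Pi_k$ are nonnegative. For the identity matrix, $R_1\log F=N=\operatorname{Tr}\mu(b)$. Lemma 2 therefore gives

$$\langle\psi(F)R_{\mu_0}\log F\rangle\le\langle\psi(F)\operatorname{Tr}\mu(b)\mu_0\rangle .$$

Inserting this in (8) completes a square:

$$0\ge\big\langle\psi(F)\,\|\mu(b)-\mu_0\|^2\big\rangle .$$

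Since $\psi>0$, it follows that $\mu(b)=\mu_0$ for every $U$. In particular, $\langle F\operatorname{Tr}\mu(b)\Pi_k\rangle=\langle F\rangle\operatorname{Tr}\mu_0\Pi_k$.

On the other hand, $\int\pi(U^\dagger\rho U)\,dU$ is scalar by Schur's lemma. Hence $\langle F(ge^{t\Pi_k/2})\rangle=\langle F\rangle\,\langle v|e^{t\hat\Pi_k}|v\rangle$. Differentiating gives $\langle FR_{\Pi_k}\log F\rangle=\langle F\rangle\operatorname{Tr}\mu_0\Pi_k$ as well.

So (5) is an equality for the weight $\psi(x)=x$ and every $k$. By Lemma 2, $\hat E_{ij}v=0$ for all $i<j$. Thus $v$ is a highest weight vector. ∎

### D. The flat prior

Let $w_0$ be the flat (Hilbert–Schmidt) prior. It is the law of $\Gamma^\dagger\Gamma/\operatorname{Tr}\Gamma^\dagger\Gamma$ for an $m\times m$ complex Gaussian matrix $\Gamma$. The squared diagonal Cholesky entries of $\Gamma^\dagger\Gamma$ are independent gamma variables of shapes $m,m-1,\dots,1$. The trace has shape $m^2$ and is independent of the normalized matrix. Writing $x!$ for the gamma function at $x+1$, we obtain

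$$z_\lambda(q)=\frac{d!}{(qN+d)!}\prod_i\frac{(q\lambda_i+m-i)!}{(m-i)!}. \tag{9}$$

By (1), the probability of $\lambda$ under $w_0$ is $Q_\lambda=f_\lambda d_\lambda z_\lambda(1)=d_\lambda^2\big/\binom{N+d}{d}$. With $H_k=1+\frac12+\dots+\frac1k$, formula (3) becomes

$$G_N(w_0)=\sum_\lambda Q_\lambda\Big[\sum_i\lambda_i(H_{l_i}-H_{N+d})-\log z_\lambda(1)\Big].$$

For $m=2$ this gives $G_1=\log2-\frac7{12}\approx0.110$ and $G_2\approx0.297$ nats. Two copies measured jointly thus yield more than twice the maximal gain from one.

## IV. Universal Coding

### A. Asymptotics of the maximal gain

In an eigenbasis of an invertible $\rho$, define a metric on traceless matrices by

$$K_\rho(X)=\sum_{i,j}\frac{|X_{ij}|^2}{\max(p_i,p_j)} .$$

Put

$$J(p)=\prod_ip_i^{-(m-i+1/2)},\qquad\kappa=\frac{(2\pi)^n\prod_{k<m}k!}{d!}.$$

The volume element of $K$ is $J/\sqrt m$ times the Hilbert–Schmidt one, and the Hilbert–Schmidt volume of the state space is $\sqrt m\,\kappa$ [17]. So the total volume of $K$ and its normalized volume element are

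$$V_m=\kappa\int J\,dw_0,\qquad dW=\frac{\kappa J}{V_m}\,dw_0 .$$

The eigenvalue density of $w_0$ is proportional to $\prod_{i<j}(p_i-p_j)^2\le\prod_ip_i^{2(m-i)}$. Hence $V_m$ and $D(W\|w_0)$ are finite.

**Theorem 3.** *Fix $m$ and let $N\to\infty$.*

*(a) For each fixed isotropic prior with $D(w\|w_0)<\infty$,*

$$G_N(w)=\frac d2\log\frac N{2\pi e}+\log V_m-D(w\|W)+o(1).$$

*(b) Over all isotropic priors, which may be singular or depend on $N$,*

$$\sup_wG_N(w)=\frac d2\log\frac N{2\pi e}+\log V_m+o(1).$$

### B. Proof of Theorem 3

By Theorem 1 we may use the measurement (2). Let $\mathbb E$ denote expectation over its outcome at a state with spectrum $p$. Constants $c$ depend only on $m$. Let $\Omega$ be the set of spectra with $p_1>\dots>p_m>0$.

We use two known results. The first is the bound of O'Donnell and Wright [18]:

$$\mathbb E\sum_i\frac{(\lambda_i-Np_i)^2}{Np_i}\le m^2 . \tag{10}$$

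It implies $\mathbb E\|\lambda/N-p\|^2\le m^2/N$, also for singular $p$ by continuity.

The second is the Gelfand–Naimark formula [19]. For $p\in\Omega$ and real $\nu_1\ge\dots\ge\nu_m$, with $l_i=\nu_i+m-i$ and $d_\nu$ as in (1),

$$\int\Delta_\nu(U^\dagger\rho U)\,dU=\frac{p^\nu\,\Lambda\,S_\nu}{d_\nu},\qquad\Lambda=\prod_{i<j}\frac{p_i}{p_i-p_j},\qquad S_\nu=\sum_\sigma\operatorname{sgn}\sigma\prod_ip_i^{\,l_{\sigma(i)}-l_i}. \tag{11}$$

Each term of $S_\nu$ has modulus at most 1, so $S_\nu\le m!$. Also $\operatorname{Tr}\pi_\lambda(\rho)=p^\lambda\Lambda S_\lambda\ge p^\lambda$, so $\Lambda S_\lambda\ge1$.

#### 1. The likelihood ratio

Let $\tilde p_i=(\lambda_i+1)/N$, and put

$$Y=\sum_i\lambda_i\log\frac{\lambda_i}{Np_i},\qquad T=\log\frac{p^\lambda}{\Delta_\lambda(U^\dagger\rho U)} .$$

Both are nonnegative, the second because $p^\lambda$ is the largest eigenvalue of $\pi_\lambda(\rho)$. The ratio $P/Q_\lambda$ equals $\Delta_\lambda/z_\lambda(1)$, with $z_\lambda$ given by (9). Stirling's formula gives

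$$\log\frac{P(\lambda,U|\rho)}{Q_\lambda}=\frac d2\log\frac N{2\pi}+\log\big(\kappa J(\tilde p)\big)-Y-T+\epsilon(\lambda). \tag{12}$$

Here $|\epsilon|\le c_0$ for a constant $c_0=c_0(m)$, and $\epsilon\to0$ as $\lambda_m\to\infty$.

**Lemma 3.** *Uniformly on compact subsets of $\Omega$,*

$$\mathbb EY\to\tfrac{m-1}2,\qquad\mathbb ET\to n,\qquad\mathbb E\log J(\tilde p)\to\log J(p),\qquad\mathbb E\epsilon\to0 .$$

*For all $N$ and $p\in\Omega$, these four expectations are at most $c\,(1+\log\Lambda+|\log p_m|)$ in modulus.*

*Proof.* The claims about $\epsilon$ follow from (10).

The probability of $\lambda$ is $f_\lambda p^\lambda\Lambda S_\lambda$. Since $f_\lambda\le N!/\prod_i\lambda_i!$, its ratio to the multinomial probability of $\lambda$ is at most $m!\,\Lambda$. When $\lambda/N\to p\in\Omega$, the terms of $S_\lambda$ with $\sigma\ne\mathrm{id}$ are exponentially small, and (1) gives $f_\lambda\prod_i\lambda_i!/N!\to1/\Lambda$. So the ratio tends to 1.

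Thus $2Y$ has the same $\chi^2_{m-1}$ limit law as under multinomial sampling. Moreover $Y$ is at most the Pearson statistic in (10), whose multinomial second moment is bounded on compact subsets of $\Omega$. This gives uniform integrability, and hence the limit of $\mathbb EY$. Also $\mathbb EY\le m^2$ by (10).

The same comparison with the multinomial law gives $\mathbb E(1/\tilde p_i)\le m!\,\Lambda/p_i$. Together with $\tilde p_i\le2$, this yields uniform integrability of $\log J(\tilde p)$ and, by Jensen's inequality, the stated bound.

Finally, (11) gives

$$\mathbb E\big[e^{(1-q)T}\mid\lambda\big]=\frac{d_\lambda S_{q\lambda}}{d_{q\lambda}S_\lambda}.$$

Taking $q=\frac12$ and using Jensen's inequality, $\mathbb E[T|\lambda]\le2\log(2^nm!\,\Lambda)$. Differentiating at $q=1$,

$$\mathbb E[T|\lambda]=\sum_{i<j}\frac{\lambda_i-\lambda_j}{l_i-l_j}-\partial_q\log S_{q\lambda}\big|_{q=1}.$$

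This tends to $n$ when $\lambda/N\to p\in\Omega$. All these limits remain valid along convergent sequences of spectra in $\Omega$, which gives the uniformity. ∎

Note that $\frac{m-1}2+n=\frac d2$.

#### 2. Fixed priors

Under an isotropic prior $w$, the outcome $U$ is Haar distributed and independent of $\lambda$. If $Q^w$ is the law of $\lambda$, then

$$G_N(w)=\int\mathbb E\log\frac{P}{Q_\lambda}\,dw-D(Q^w\|Q).$$

Both $\Lambda$ and $p_m^{-1/2}$ are $w_0$-integrable. The inequality $\int h\,dw\le D(w\|w_0)+\log\int e^h\,dw_0$ then shows that the bound in Lemma 3 is $w$-integrable. By (12) and dominated convergence, the first term is

$$\frac d2\log\frac N{2\pi e}+\int\log(\kappa J)\,dw+o(1).$$

Data processing gives $D(Q^w\|Q)\le D(w\|w_0)$. Under either prior, $\lambda/N$ converges in law to the spectrum. For isotropic priors, $D(w\|w_0)$ equals the relative entropy of the spectral laws. Lower semicontinuity therefore gives $D(Q^w\|Q)\to D(w\|w_0)$. This proves (a).

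#### 3. The supremum over priors

Taking $w=W$ in (a) gives the lower bound in (b). For the upper bound we give extra weight to the boundary, as Xie and Barron did for the multinomial family [20].

Let $h$ be continuous on $\overline\Omega$, with $0\le h\le c_0+\frac d2$ everywhere and $h=c_0+\frac d2$ on $\overline\Omega\setminus\Omega$. Define a probability distribution

$$Q'_\lambda=Q_\lambda J(\tilde p)e^{h(\lambda/N)}/Z_N .$$

For every isotropic $w$, (12) gives

$$G_N(w)\le\sup_p\mathbb E\log\frac P{Q'_\lambda}=\frac d2\log\frac N{2\pi}+\log(\kappa Z_N)+\sup_p\mathbb E\big[\epsilon-Y-T-h(\lambda/N)\big].$$

The last supremum has upper limit at most $-d/2$. To see this, consider a convergent sequence of spectra. If its limit lies in $\Omega$, apply Lemma 3 and $h\ge0$. Otherwise use $Y,T\ge0$, $\epsilon\le c_0$, and $\mathbb Eh(\lambda/N)\to c_0+\frac d2$.

It remains to evaluate $Z_N$. By (1), $Q_\lambda\le cN^{1-m}\prod_i\tilde p_i^{\,2(m-i)}$. Since $\tilde p_1\ge1/m$,

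$$\sum_\lambda Q_\lambda J(\tilde p)^{3/2}\le c\,\Big(\frac1N\sum_{k=0}^N\Big(\frac{k+1}N\Big)^{-3/4}\Big)^{m-1},$$

which is bounded in $N$. So $J(\tilde p)$ is uniformly integrable under $Q$, and $Z_N\to\int Je^h\,dw_0$. As the support of $h$ shrinks to the boundary, this integral tends to $V_m/\kappa$. This proves (b). ∎

### C. Fisher information matrices and their volumes

Let $I_\rho$ be the Fisher information of a measurement of $N$ copies. Its *volume* is the integral of $\sqrt{\det I_\rho}$ over the invertible states.

**Theorem 4.** *Every measurement of $N$ copies satisfies $\det I_\rho\le N^d\det K_\rho$ at each invertible $\rho$, and so has volume at most $V_mN^{d/2}$. For fixed $m$ and any sequence of coherent measurements, $I_\rho/N\to K_\rho$ at each invertible $\rho$, and the volume is $(V_m+o(1))N^{d/2}$.*

The limit $K$ is the one expected from local asymptotic normality with heterodyne detection [21]. The proof below is direct and also covers finite, non-covariant measurements.

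*Proof.* Take $\rho$ diagonal. Extend $I=I_\rho$ to complex traceless matrices by $I(X)=\mathbb E|\partial_X\log P|^2$, with $\partial_X$ complex-linear in $X$. The Yuen–Lax bound [22] states that

$$I(X)\le NK^R(X),\qquad K^R(X)=\operatorname{Tr}X^\dagger\rho^{-1}X. \tag{13}$$

On diagonal matrices, (13) says $I\le NK$. For $i<j$, $I(E_{ij})$ is half the trace of the real $2\times2$ block of $I$ belonging to the entry $(i,j)$, in a Hilbert–Schmidt orthonormal basis. By (13), that block has determinant at most $(N/p_i)^2$. Fischer's inequality bounds $\det I$ by the product of the block determinants. This proves the first claim.

Now let the measurement be coherent. At an outcome with vector $v\in\mathcal H_\lambda$,

$$\partial_X\log P=\operatorname{Tr}\big(\mu\,\rho^{-1/2}X\rho^{-1/2}\big),\qquad\mu=\mu(\rho^{1/2}).$$

Invertible matrices send coherent vectors to multiples of coherent vectors, so $\mu$ has eigenvalues $\lambda$.

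Put $X_{ii}=p_i(E_{ii}-\rho)$, and $X_{ij}=\sqrt{p_ip_j}\,E_{ij}$ for $i<j$. Their scores are $\mu_{ii}-Np_i$ and $\mu_{ji}$, and these have mean zero. Hence

$$\sum_iI(X_{ii})+2\sum_{i<j}I(X_{ij})=\mathbb E\sum_i\lambda_i^2-N^2\operatorname{Tr}\rho^2=\sum_i(2i-1)\,\mathbb E\lambda_i-N\operatorname{Tr}\rho^2 .$$

For the last step, the sum of all transpositions acts on the $\lambda$-summand as $\frac12\sum_i\lambda_i(\lambda_i-2i+1)$, and has expectation $\binom N2\operatorname{Tr}\rho^2$.

The same sum with $NK^R$ in place of $I$ equals $N\sum_i(2i-1)p_i-N\operatorname{Tr}\rho^2$. The law of $\lambda$ is the same for all coherent measurements, so by (10) the difference is $O(\sqrt N)$. The form $K^R-I/N$ is nonnegative and bounded, and it therefore tends to zero on each $X_{ij}$ with $i\le j$.

These matrices span the traceless upper triangular matrices. For such $X$ and any traceless $X'$, the Cauchy–Schwarz inequality gives

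$$I(X,X')/N\to K^R(X,X')=K(X,X').$$

Both $I$ and $K$ are conjugated when their two arguments are replaced by adjoints. So the limit $K(X,X')$ holds for lower triangular $X$ too, and $I/N\to K$. The first claim and dominated convergence give the limit of the volumes. ∎

### D. Two-level systems

In spherical coordinates on the Bloch ball,

$$K=\frac{dr^2}{1-r^2}+\frac{r^2}{1+r}\,(d\theta^2+\sin^2\theta\,d\phi^2),$$

and

$$V_2=4\pi\int_0^1\frac{r^2\,dr}{(1+r)\sqrt{1-r^2}}=8\pi-2\pi^2\approx5.394 .$$

The volumes reported in [1], divided by $N^{3/2}$, compare with this as follows.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | limit, and bound for all measurements |
|---|---|---|---|---|---|---|---|
| volume$/N^{3/2}$ | 3.49 | 4.05 | 4.38 | 4.57 | 4.70 | 4.80 | 5.39 |

For separable measurements, the Gill–Massar bound and the inequality of arithmetic and geometric means limit this ratio to $\pi^2/3^{3/2}\approx1.90$.

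The metric $K$ corresponds to $f(s)=\max(1,s)$, which is not analytic and so not operator monotone. The limiting Fisher information is therefore not one of the monotone metrics considered in [1].

The asymptotic minimax and maximin redundancy of universal *quantum* coding [5, 23], as quoted in [1], has the form of Theorem 3(b) with $12.0155$ in place of $V_2$. The best measurement, with the best isotropic prior, thus falls short of it asymptotically by $\log(12.0155/V_2)\approx0.80$ nats.

## V. Concluding Remarks

For isotropic priors, the maximal information gain from $N$ copies of an $m$-level state is given by (3). It is attained by measurements that do not depend on the prior. For $m=2$ they include the fidelity-optimal measurements examined in [1]. A single metric, $K$, governs both the gain and the largest Fisher-information volume for large $N$.

Isotropy cannot be dropped from Theorem 1. For $N=1$ and a prior supported on an orthonormal basis, measuring in that basis is better than the measurement (2).

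We have not determined whether (4) holds for every convex $\varphi$, nor which measurements maximize the volume at a general finite $N$.
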